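# Generalization of Deep Spectral GNNs Is Governed by the Complex Unit Disc

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral graph neural networks are usually analyzed through the response of their filters at real graph frequencies. We show that, for nonlinear networks, the generalization gap is governed instead by the filters' maximum modulus $\Lambda_{\mathbb D}$ on the complex unit disc. For every polynomial basis, the worst-case transductive gap of norm-bounded ReLU networks of depth $L$ and order $K$ is $\Lambda_{\mathbb D}^{L-1}/\sqrt m$ for a large number $m$ of labels, up to a factor polynomial in $K$ and $L$. The upper bound is non-asymptotic, holds on every undirected graph, and is independent of graph size, degrees and widths. As a result, the Chebyshev, Legendre and Bernstein bases can need exponentially many labels in $K$ to close the gap, while the monomial basis cannot. A bounded real response guarantees only a gap of order $\sqrt n/m$ on $n$ nodes, and training with weight decay can fail below roughly $\sqrt n$ labels. A different learning rule, which uses the unlabeled nodes, attains the rate $1/\sqrt m$ from the real response alone.

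## 1 Introduction

Spectral graph neural networks (GNNs) alternate polynomial graph filters with pointwise nonlinearities. They include ChebNet (Defferrard et al., 2016), GCN (Kipf and Welling, 2017) and BernNet (He et al., 2021). A typical use is transductive: the graph has $n$ nodes, and only $m\ll n$ of them are labeled. A theory for this setting should say how the required number of labels depends on depth, polynomial order and basis.

Martirosyan et al. (2026) approach this question in the graph Fourier domain. Their bounds depend on the amplification profile $x\mapsto\sum_kP_k(x)^2$ of the basis on $[-1,1]$, and they recommend the Chebyshev and Bernstein bases as stable choices. However, their complexity term for the gap is of order $n/m$ for nonlinear networks and $\sqrt n/m$ for linear ones. The first never tends to zero, and they leave a tighter nonlinear bound open. In the absence of lower bounds, it is also unclear whether the real profile is the right quantity.

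We determine the worst-case gap up to polynomial factors in depth and order. The profile has to be evaluated at **complex** frequencies, even though every eigenvalue of the graph is real. Our contributions are as follows.

- **An upper bound for sparse labels.** On every graph, the gap is at most $\mathrm{poly}(K,L)\,\Lambda_{\mathbb D}^{L-1}/\sqrt m$ times the usual norm and signal-energy factors (Theorem 1).
- **A matching lower bound for every basis.** The base $\Lambda_{\mathbb D}$ of the exponential in depth is exact (Theorem 2 and Corollary 1).
- **The role of the real spectrum.** Weight decay can need nearly $\sqrt n$ labels on a problem that another rule solves with $O(\log^3n)$ labels (Theorems 3 and 4).
- **A comparison of bases.** Up to powers of $K$, the constant $\Lambda_{\mathbb D}$ is $1$ for monomials, $2^{K/2}$ for Bernstein, and $(1+\sqrt2)^K$ for Chebyshev and Legendre (Proposition 1).

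## 2 Related Work

**Generalization Bounds for GNNs.** Transductive Rademacher complexity (El-Yaniv and Pechyony, 2009) underlies the bounds of Esser et al. (2021), Tang and Liu (2023) and Martirosyan et al. (2026). The first two involve the $\ell_\infty$ operator norm of the graph filter, which can grow with the ratio of degrees. The rate of Tang and Liu is $\sqrt n/m$ when $m\le n/2$. Spectral norms of filters appear in the stability analysis of single-layer networks (Verma and Zhang, 2019) and in graph-level bounds (Ju et al., 2023). Chen et al. (2026) obtain sharp risk bounds when all graph convolutions precede the nonlinearities. To our knowledge, no earlier work gives matching bounds in depth, order and basis for node prediction.

**Polynomial Bases and Complex Frequencies.** He et al. (2022) observed that unconstrained Chebyshev filters can overfit and underperform other bases. Keriven et al. (2020) control sup norms of GNNs through sums of monomial coefficients. Koke and Cremers (2024) use holomorphic filters on directed graphs, whose eigenvalues can be complex. Our lower bound is motivated by the classical fact that the $\ell_\infty$ spectrum of a regular tree fills a complex region (Figà-Talamanca and Picardello, 1983).

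**Techniques.** We adapt the exponential-moment peeling of Golowich et al. (2018), which builds on Neyshabur et al. (2015). Our node weights form a PageRank series, used in the manner of the iteration of Rubio de Francia (1984). Theorem 3 uses uniform mixing of the quantum walk on the hypercube (Moore and Russell, 2002). Theorem 4 combines our complexity bound with the chained mean estimator of Bartl and Mendelson (2025).

## 3 Preliminaries

**Notation and Problem Setup.** Let $G=(V,E)$ be an undirected graph on $n$ nodes, none of them isolated. Nonnegative edge weights and self-loops are allowed. With adjacency matrix $A$ and degree matrix $D$, put
$$\hat A=D^{-1/2}AD^{-1/2},\qquad Q=D^{-1}A .$$
The features $H^{(0)}\in\mathbb R^{n\times d_0}$ and labels $y\in\mathbb R^n$ are arbitrary and fixed. The labeled set $S$ is a uniformly random subset of $V$ of size $m\le n/2$, and $U=V\setminus S$. We write $C$ and $c$ for positive absolute constants.

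**The Generalization Gap.** We identify a predictor with its output $f\in\mathbb R^n$. The loss $\ell$ is $1$-Lipschitz in its first argument, and $R_I(f)=|I|^{-1}\sum_{i\in I}\ell(f_i,y_i)$ for $I\subset V$. The gap of a class $\mathcal F$ is
$$\Delta(\mathcal F)=\sup_{f\in\mathcal F}\big(R_U(f)-R_S(f)\big).$$

**Definition 1 (Weighted Gaussian Width).** For node weights $\nu\in[0,\infty)^n$, a matrix $H$ with rows $H_i$, and independent standard Gaussians $g_i$, let
$$\|H\|_\nu^2=\sum_i\nu_i\|H_i\|_2^2,\qquad w_\nu(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\sum_i g_i\sqrt{\nu_i}\,f_i .$$

The full transductive Gaussian complexity of Martirosyan et al. is $w_{\mathbf 1}(\mathcal F)/n$.

## 4 Spectral GNNs and Their Two Amplification Constants

Fix $K\ge1$, $L\ge2$ and a basis $P_0,\dots,P_K$ of the real polynomials of degree at most $K$. Write $p_\theta=\sum_k\theta_kP_k$. A spectral GNN computes
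$$H^{(l+1)}=\sigma\big(p_{\theta^{(l)}}(\hat A)\,H^{(l)}W^{(l)}\big),\qquad l=0,\dots,L-1,\tag{1}$$
and outputs the single column $f=H^{(L)}$. The activation is $\alpha$-Lipschitz with $\sigma(0)=0$, and $\|\theta^{(l)}\|_2\le C_{\theta,l}$. We treat two classes $\mathcal F$.

- **(Sp)** The spectral norms satisfy $\|W^{(l)}\|_2\le C_{W,l}$, and the hidden widths are at most $\bar d$. Put $J=K+1+\bar d^{\,2}$. These are the norm constraints of Martirosyan et al.
- **(Fr)** The Frobenius norms satisfy $\|W^{(l)}\|_F\le C_{W,l}$, the activation is positively homogeneous (such as ReLU), and the widths are arbitrary. Put $J=K+1$.

The input dimension $d_0$ is unrestricted in both. Set
$$B=\prod_{l=0}^{L-1}\alpha C_{W,l}C_{\theta,l},\qquad \Gamma=\sqrt{JL\ln(2L)},\qquad \mathcal E=\frac1n\sum_{k=0}^K\|P_k(\hat A)H^{(0)}\|_F^2 .$$
By Parseval's identity, $n\mathcal E$ is the data-dependent term of Martirosyan et al.: the spectral energy of the input, weighted by the amplification profile.

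**Definition 2 (Real and Disc Amplification).** Let $\mathcal P=\{p_\theta:\|\theta\|_2\le1\}$ and $\|p\|_{\mathbb D}=\max_{z\in\mathbb C,\,|z|\le1}|p(z)|$. Define
$$\Lambda_{\mathbb R}=\max_{p\in\mathcal P}\max_{x\in[-1,1]}|p(x)|,\qquad \Lambda_{\mathbb D}=\max_{p\in\mathcal P}\|p\|_{\mathbb D}.$$

Thus $\Lambda_{\mathbb R}^2$ is the maximum of the real amplification profile. The two norms can be far apart. The Chebyshev polynomial $T_{10}$ is bounded by $1$ on $[-1,1]$, while $|T_{10}(\mathrm i)|=3363$.

## 5 Main Results: Matching Bounds on the Generalization Gap

### 5.1 Analysis in a Label-Weighted Norm

The gap depends on the complexity of the network on $S$. Filters are not bounded in $\ell_2(S)$, because they bring in values from other nodes. They are bounded in $\ell_2(V)$, but passing to that space costs a factor $\sqrt{n/m}$. We use an intermediate norm, obtained by diffusing the labeled set.

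**Lemma 1 (Filters in the PageRank Norm).** *For $0<r<1$, let $\nu=(1-r)\sum_{t\ge0}r^tQ^t\mathbf 1_S$. Then $\nu\ge(1-r)\mathbf 1_S$ and $\mathbb E\nu=\frac mn\mathbf 1$. For every polynomial $p$ of degree at most $K$ and every signal $h$,*
$$\|p(\hat A)h\|_\nu\le r^{-K/2}\,\|p\|_{\mathbb D}\,\|h\|_\nu .$$

The proof is in App. A. In this norm, $\hat A$ is nearly a contraction but need not be self-adjoint. Von Neumann's inequality then takes the place of the spectral theorem, and this is how the disc enters. Since the norm is diagonal, activations remain Lipschitz in it.

**Lemma 2 (Weighted Peeling).** *Let $\nu\in[0,\infty)^n$, and suppose that $\|p(\hat A)h\|_\nu\le\rho\|h\|_\nu$ for all $p\in\mathcal P$ and all $h$. For both classes,*
$$w_\nu(\mathcal F)\le C\,B\,\Gamma\,\rho^{L-1}\Big(\sum_k\|P_k(\hat A)H^{(0)}\|_\nu^2\Big)^{1/2}.$$

The proof is in App. B.

### 5.2 A Generalization Bound Independent of Graph Size

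**Theorem 1 (Upper Bound).** *For both classes, and for all graphs, features and labels,*
$$\mathbb E\,\Delta(\mathcal F)\le C\,B\,\Gamma\sqrt{\mathcal E}\;\min\left\{\frac{\sqrt{KL}\;\Lambda_{\mathbb D}^{L-1}}{\sqrt m},\ \frac{\sqrt n\;\Lambda_{\mathbb R}^{L-1}}{m}\right\}.\tag{2}$$
*If the loss takes values in $[0,1]$, then $\Delta(\mathcal F)\le\mathbb E\Delta(\mathcal F)+\sqrt{8\ln(1/\delta)/m}$ with probability at least $1-\delta$.*

The proof is in App. C. The first term of the minimum contains neither $n$ nor the degrees, so it remains useful when $m/n\to0$.

**Remark 1.** In the layers $l\ge1$, the proofs use only that $\mathcal P$ is a compact, convex, symmetric set of real polynomials of degree at most $K$. Any such set may be used in those layers, with $\Lambda_{\mathbb R}$ and $\Lambda_{\mathbb D}$ computed from it.

### 5.3 A Matching Lower Bound for Every Basis

Take the absolute loss and the ReLU class (Fr) with all norm bounds equal to $1$. Let $\mathsf G(m)$ be the supremum of $\mathbb E\Delta(\mathcal F)$ over all graphs with $n\ge2m$, all features with $\mathcal E\le1$, and all labels.

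**Theorem 2 (Lower Bound).** *Let $N=K(L-1)$. For every basis, every $p\in\mathcal P$ and every $m\ge1$,*
$$\mathsf G(m)\ge\min\left\{\frac{|p(1)|^{L-1}}{24},\ \frac{\|p\|_{\mathbb D}^{L-1}}{768\,N^4\sqrt m}\right\}.$$
*The example is an unweighted regular graph with constant labels, which some network in the class fits exactly. It uses hidden widths at most $N+2$, so it also applies to (Sp) when $\bar d\ge N+2$.*

The proof is in App. D. On a hypercube of large dimension, a short random walk almost always moves away from its starting point $a$. For every complex $z$ with $|z|=1$, the signal $z^{\operatorname{dist}(a,\cdot)}$ therefore behaves near $a$ like an eigenvector with eigenvalue $z$. One ReLU layer can create such a wave around many labeled nodes at once, and each later filter multiplies it by $p(z)$.

**Corollary 1 (The Worst-Case Gap).** *For every basis,*
$$\frac{\Lambda_{\mathbb D}^{L-1}}{768\,(KL)^4}\ \le\ \liminf_{m\to\infty}\sqrt m\,\mathsf G(m)\ \le\ \sup_{m\ge1}\sqrt m\,\mathsf G(m)\ \le\ C\,KL\sqrt{\ln(2L)}\;\Lambda_{\mathbb D}^{L-1}.$$

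*Proof.* The last inequality is Theorem 1. For the first, apply Theorem 2 to the polynomials with $p(1)\ne0$, which are dense in $\mathcal P$. ∎

The effect is also present at constant accuracy. For the Chebyshev basis, take $p=T_K$. Then $\mathsf G(m)\ge1/24$ whenever
$$m\le\frac{|T_K(\mathrm i)|^{2(L-1)}}{1024\,N^8},\qquad\text{where }\ |T_K(\mathrm i)|\ge\tfrac13(1+\sqrt2)^K .$$
Every layer after the first in this example is $1$-Lipschitz in the Euclidean norm. Euclidean stability therefore does not prevent the exponential growth.

Nonlinearity is essential. Without activations, $\mathbb E\Delta(\mathcal F)\le CB\sqrt{\mathcal E}\,\Lambda_{\mathbb R}^{L-1}/\sqrt m$ (App. C).

### 5.4 What the Real Spectrum Controls

The next result shows that the gap reflects a failure of a standard training objective. The failure already occurs on graphs of size polynomial in $m$.

**Theorem 3 (Weight Decay Can Need Nearly $\sqrt n$ Labels).** *Let $d\ge2$ and $M\ge1$. Consider two-layer ReLU networks in the Chebyshev basis, with $K=4d$ and $\|\theta^{(l)}\|_2\le1$. There is a $d$-regular graph on $n=M2^d$ nodes, with unit-norm feature rows, such that the following hold for all $m\le M$ and $y\in[0,1]^n$.*

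1. *For every $S$, some network of hidden width at most $m(d+1)$ outputs exactly $y_i$ on $S$ and exactly $0$ on $U$. Its weights satisfy $\|W^{(0)}\|_F^2=\|W^{(1)}\|_F^2\le\kappa(S)$, where $\mathbb E\kappa(S)\le216\,d^2\sqrt{m2^{-d}}$.*
2. *Take the absolute loss, any hidden width at least $m(d+1)$, and any $\mu>0$. Every minimizer $\hat f$ of $R_S(f)+\mu(\|W^{(0)}\|_F^2+\|W^{(1)}\|_F^2)$ satisfies $\mathbb E\|\hat f\|_2/\sqrt n\le1000\,d^3\sqrt{m2^{-d}}$.*

The proof is in App. E. Take $M=m$ and $y\equiv1$, and scale the output in part 1 by $\min\{1,1/\kappa(S)\}$. Markov's inequality gives
$$\mathbb E\Delta(\mathcal F)\ge c\min\Big\{1,\frac{\sqrt n}{m\log^2n}\Big\}$$
for the class (Fr) with unit norm bounds. So the second term of (2) is sharp up to logarithms.

Fitting the labeled nodes is not the only way to learn, however. The learner can also compare any two networks on all $n$ nodes.

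**Theorem 4 (Learning at the Real Rate).** *For both classes, there is a rule that selects $\hat f\in\mathcal F$ from the graph, the features and the labels on $S$, such that for all labels*
$$\mathbb E R_V(\hat f)-\inf_{f\in\mathcal F}R_V(f)\le C\,B\,\Gamma\sqrt{\mathcal E}\;\frac{\Lambda_{\mathbb R}^{L-1}}{\sqrt m}.$$

The proof is in App. F. Consider the graph of Theorem 3 with $M=2^d=\sqrt n$ and the labels $y\equiv1/2$, which the unit-norm class (Fr) realizes. Weight decay has expected risk at least $1/4$ for all $m\le c\sqrt n/\log^6n$. The rule of Theorem 4 has expected risk $O(\log^{3/2}n/\sqrt m)$.

## 6 Design Implications: Basis Choice and Filter Placement

**Proposition 1 (Standard Bases).** *The amplification constants are as follows, with the last column given up to absolute constants.*

| Basis | $\Lambda_{\mathbb R}$ | $\Lambda_{\mathbb D}$ |
|---|---|---|
| Monomial | $\sqrt{K+1}$ | $\sqrt{K+1}$ |
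| Bernstein | $1$ | $2^{K/2}K^{-1/4}$ |
| Legendre | $\sqrt{K+1}$ | $(1+\sqrt2)^KK^{-1/2}$ |
| Chebyshev | $\sqrt{K+1}$ | $(1+\sqrt2)^K$ |

The proof is in App. G. The Chebyshev basis has the flattest real profile of the four, but the largest disc amplification.

**Constraining the disc norm.** The constraint $\|p_\theta\|_{\mathbb D}\le1$ is convex in $\theta$. By Remark 1, imposing it in the layers $l\ge1$ removes the factor $\Lambda_{\mathbb D}^{L-1}$ in any basis. Filters with nonnegative monomial coefficients summing to one satisfy it automatically. For example, a ReLU GCN of any width with Frobenius bounds $C_{W,l}$ satisfies, on every graph,
$$\mathbb E\Delta(\mathcal F)\le C\,L\sqrt{\ln(2L)}\,\Big(\prod_lC_{W,l}\Big)\frac{\|H^{(0)}\|_F}{\sqrt{nm}} .$$

**Placing sharp filters first.** A steep response at the center of the spectrum forces a large disc norm, whatever the basis. Suppose $|p|\le1$ on $[-1,1]$ and $\|p\|_{\mathbb D}\le2^k$ for an integer $k\ge1$. All monomial coefficients of $p$ have modulus at most $2^k$, so its Taylor polynomial of degree $k$ is bounded by $2$ on $[-\frac12,\frac12]$. Bernstein's inequality for polynomials gives $|p'(0)|\le4k$. The first filter, by contrast, enters (2) only through $\mathcal E$. Sharp filters applied before the first nonlinearity therefore carry no exponential cost.

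## 7 Limitations

The lower bounds are worst-case statements, and we report no experiments. They use disjoint unions of hypercubes and a feature dimension that grows with $m$. The graph in Theorem 2 has $4m\cdot2^{3N^3}$ nodes. Other graphs, low-dimensional features or smooth activations may behave better. The polynomial factors in Corollary 1 do not match, and they matter for small $K$ and $L$. We show that each term of (2) is sharp in its own regime, but we do not determine the transition between them. The rule of Theorem 4 is not known to be computationally efficient.

## 8 Conclusions

The worst-case generalization gap of deep ReLU spectral GNNs is determined, up to polynomial factors in depth and order, by the size of the filters on the complex unit disc. A bounded real response is enough for some rule to learn from few labels. It is not enough for a small training loss to imply a small test loss, even with weight decay.

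# Supplementary Materials

## Appendix Organization and Standard Tools

Apps. A–C prove the upper bound, Apps. D and E the lower bounds, App. F the guarantee for the learning rule, and App. G the estimates for the four bases. We use the following known results.

- **Von Neumann's inequality** (von Neumann, 1951). If $Y$ is a contraction on a Hilbert space and $q$ is a polynomial, then $\|q(Y)\|\le\|q\|_{\mathbb D}$.
- **Sudakov–Fernique with means** (Chatterjee, 2005). If Gaussian vectors $X,Y$ have equal means and $\mathbb E(Y_a-Y_b)^2\le\mathbb E(X_a-X_b)^2$ for all $a,b$, then $\mathbb E\max_aY_a\le\mathbb E\max_aX_a$. We apply it to bounded index sets through their finite subsets. In particular, $\nu\le t\nu'$ implies $w_\nu\le\sqrt t\,w_{\nu'}$.
- **Gaussian concentration.** If $F$ is $b$-Lipschitz and $g$ is standard Gaussian, then $\ln\mathbb Ee^{sF(g)}\le s\,\mathbb EF(g)+s^2b^2/2$.
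- **Contraction** (Ledoux and Talagrand, 1991). For independent random signs $\epsilon_i$ and $1$-Lipschitz functions $\phi_i$,
$$\mathbb E\sup_f\sum_i\epsilon_i\phi_i(f_i)\le\mathbb E\sup_f\sum_i\epsilon_if_i\le\sqrt{\pi/2}\;\mathbb E\sup_f\sum_ig_if_i .$$
- **Majorizing measures** (Talagrand, 2014). For finite $\mathcal F\subset\mathbb R^n$, there are maps $\pi_s:\mathcal F\to\mathcal F$, $s\ge0$, such that $\pi_0$ is constant, $\pi_s$ takes at most $2^{2^s}$ values, $\pi_s$ is the identity for large $s$, and
$$\sum_{s\ge1}2^{s/2}\|\pi_sf-\pi_{s-1}f\|_2\le C\,w_{\mathbf 1}(\mathcal F)\quad\text{for all }f\in\mathcal F .$$
- **Bernstein's inequality without replacement** (by the comparison theorem of Hoeffding, 1963). If $|\xi_i|\le\tau$ and $n^{-1}\sum_i\xi_i^2\le\delta^2$, then with probability at least $1-2e^{-x}$ the averages of $\xi$ over $S$ and $V$ differ by at most $\delta\sqrt{2x/m}+4\tau x/(3m)$.

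## A Proof of Lemma 1 (Filters in the PageRank Norm)

The term $t=0$ gives $\nu\ge(1-r)\mathbf 1_S$. Since $\mathbb E\mathbf 1_S=\frac mn\mathbf 1$ and $Q\mathbf 1=\mathbf 1$, we have $\mathbb E\nu=\frac mn\mathbf 1$. Also $\nu=(1-r)\mathbf 1_S+rQ\nu$, so $Q\nu\le\nu/r$.

Let $h\in\mathbb C^n$. By Cauchy–Schwarz and the symmetry of $A$,
$$|(\hat Ah)_i|^2=\frac1{D_{ii}}\Big|\sum_jA_{ij}\frac{h_j}{\sqrt{D_{jj}}}\Big|^2\le\sum_j\frac{A_{ij}}{D_{jj}}|h_j|^2=\sum_jQ_{ji}|h_j|^2 .$$
Multiplying by $\nu_i$ and summing over $i$ gives
$$\|\hat Ah\|_\nu^2\le\sum_j(Q\nu)_j|h_j|^2\le r^{-1}\|h\|_\nu^2 .$$
Hence $\sqrt r\hat A$ is a contraction on the Hilbert space obtained from $(\mathbb C^n,\|\cdot\|_\nu)$ by factoring out null vectors. Von Neumann's inequality yields
$$\|p(\hat A)h\|_\nu\le\max_{|z|\le r^{-1/2}}|p(z)|\;\|h\|_\nu .$$
The maximum principle, applied to the polynomial $z^Kp(1/z)$, shows that $|p(z)|\le|z|^K\|p\|_{\mathbb D}$ for $|z|\ge1$. The claim follows. ∎

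## B Proof of Lemma 2 (Weighted Peeling)

**Normalization.** Divide each $W^{(l)}$ and $\theta^{(l)}$ by its norm bound, and divide $H^{(l)}$ by $\prod_{j<l}\alpha C_{W,j}C_{\theta,j}$. In each layer, this replaces $\sigma$ by $t\mapsto\sigma(bt)/(\alpha b)$ for a fixed $b>0$. That function is $1$-Lipschitz, vanishes at $0$, and is homogeneous if $\sigma$ is. We use no other property of the activation, so we may take all constants equal to $1$.

**A comparison inequality.** For a matrix $Z$ with $n$ rows, let $X_Z=\sum_{i,j}g_{ij}\sqrt{\nu_i}Z_{ij}$ with independent standard Gaussians $g_{ij}$. For a bounded set $\mathcal Z$ and $s>0$, put
$$\mathcal M(\mathcal Z,s)=\mathbb E\exp\Big(s\sup_{Z\in\mathcal Z}X_Z\Big).$$
If $\Phi$ is $b$-Lipschitz for $\|\cdot\|_\nu$ and $\Phi(0)=0$, then
$$\mathcal M(\Phi(\mathcal Z),s)\le\mathcal M(\mathcal Z,bs).\tag{3}$$
To prove this, fix $t\in\mathbb R$ and adjoin the constant $0$ to each of the families $(X_{\Phi(Z)}-t)_Z$ and $(bX_Z-t)_Z$. Sudakov–Fernique gives
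$$\mathbb E\big(\sup_ZX_{\Phi(Z)}-t\big)_+\le\mathbb E\big(b\sup_ZX_Z-t\big)_+ .$$
Now integrate in $t$, using $e^{sx}=s^2\int_{\mathbb R}(x-t)_+e^{st}\,dt$.

**Nets.** The unit ball of a $k$-dimensional normed space contains an $\varepsilon$-net $\mathcal N$ of size at most $(1+2/\varepsilon)^k$. By successive approximation, the ball lies in $(1-\varepsilon)^{-1}\operatorname{conv}\mathcal N$. We take $\varepsilon=1/(L+1)$. The size is then at most $(2L+3)^k$, and the dilation factor is $a=1+1/L$.

**Peeling for (Sp).** Pad all layers with zero columns to width $\bar d$. Let $\mathcal Z_l$ be the set of all pre-activations $p_{\theta^{(l)}}(\hat A)H^{(l)}W^{(l)}$. For $l\ge1$, its elements have the form $\Phi_{p,W}(Z)=p(\hat A)\sigma(Z)W$ with $Z\in\mathcal Z_{l-1}$.

Each $\Phi_{p,W}$ is $\rho$-Lipschitz and fixes $0$, and $\Phi_{p,W}(Z)$ is bilinear in $(p,W)$. At the cost of a factor $a^2$ in the supremum, we may thus restrict $p$ to a net of $\mathcal P$ and $W$ to a net of the spectral unit ball. Bounding the maximum of the exponentials by their sum and applying (3), we get
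$$\mathcal M(\mathcal Z_l,s)\le(2L+3)^J\,\mathcal M(\mathcal Z_{l-1},a^2\rho s).\tag{4}$$

**Peeling for (Fr).** Now let $\mathcal Z_l$ be the set of single-unit pre-activations $p(\hat A)H^{(l)}w$, where $p\in\mathcal P$ and $\|w\|_2\le1$. Let $l\ge1$, and let $b_j$ be the norm of column $j$ of $W^{(l-1)}$. By homogeneity, column $j$ of $H^{(l)}$ equals $b_j\sigma(z_j)$ for some $z_j\in\mathcal Z_{l-1}$.

Cauchy–Schwarz gives $\sum_j|w_j|b_j\le1$. As $\mathcal P$ is symmetric, $\mathcal Z_l$ lies in the convex hull of $\{p(\hat A)\sigma(z):p\in\mathcal P,\ z\in\mathcal Z_{l-1}\}$. Convex hulls do not change $\mathcal M$, so a net of $\mathcal P$ alone gives (4), now with $J=K+1$.

**The first layer.** Let $Y_k=\operatorname{diag}(\sqrt\nu)P_k(\hat A)H^{(0)}$ and $E^2=\sum_k\|Y_k\|_F^2$. For $Z=p_\theta(\hat A)H^{(0)}W\in\mathcal Z_0$ and $g=(g_{ij})$, Cauchy–Schwarz gives
$$\|Z\|_\nu\le E,\qquad X_Z\le\|W\|_F\Big(\sum_k\|Y_k^\top g\|_F^2\Big)^{1/2}.$$
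So $\mathbb E\sup_{\mathcal Z_0}X_Z$ is at most $\bar dE$ for (Sp) and at most $E$ for (Fr). Both are at most $\sqrt JE$. By Gaussian concentration,
$$\ln\mathcal M(\mathcal Z_0,s)\le s\sqrt JE+s^2E^2/2 .$$

**Conclusion.** The class $\mathcal F$ lies in the image of $\mathcal Z_{L-1}$ under a $1$-Lipschitz map fixing $0$. Put $b=(a^2\rho)^{L-1}\le e^2\rho^{L-1}$. Jensen's inequality, (3) and (4) give
$$s\,w_\nu(\mathcal F)\le(L-1)J\ln(2L+3)+sb\sqrt JE+s^2b^2E^2/2 .$$
Optimizing over $s$ yields $w_\nu(\mathcal F)\le bE\big(\sqrt J+\sqrt{2(L-1)J\ln(2L+3)}\big)\le C\Gamma\rho^{L-1}E$. ∎

## C Proof of Theorem 1

**Symmetrization.** Draw a uniformly random sequence $i_1,\dots,i_m,i'_1,\dots,i'_m$ of distinct nodes, and let $S=\{i_1,\dots,i_m\}$. Write $\ell_i(f)=\ell(f_i,y_i)$. Given $S$, each $i_j'$ is uniform on $U$. By Jensen's inequality,
$$\mathbb E\Delta(\mathcal F)\le\frac1m\,\mathbb E\sup_f\sum_{j}\big(\ell_{i_j'}(f)-\ell_{i_j}(f)\big).$$
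Exchanging $i_j$ and $i'_j$ preserves the law of the sequence, so we may insert independent random signs. Splitting the supremum into two and applying contraction gives
$$\mathbb E\Delta(\mathcal F)\le\frac{\sqrt{2\pi}}m\,\mathbb E\,w_{\mathbf 1_S}(\mathcal F).\tag{5}$$

**The disc bound.** Let $N=K(L-1)$, and take $\nu$ from Lemma 1 with $r=N/(N+1)$. Then $\mathbf 1_S\le(N+1)\nu\le KL\,\nu$, so $w_{\mathbf 1_S}\le\sqrt{KL}\,w_\nu$. For each $S$, Lemma 2 applies with $\rho=r^{-K/2}\Lambda_{\mathbb D}$, and
$$\rho^{L-1}=(1+1/N)^{N/2}\Lambda_{\mathbb D}^{L-1}\le\sqrt e\,\Lambda_{\mathbb D}^{L-1}.$$
Since $\mathbb E\nu=\frac mn\mathbf 1$, we have $\mathbb E\sum_k\|P_k(\hat A)H^{(0)}\|_\nu^2=m\mathcal E$. Jensen's inequality and (5) give the first bound in (2).

**The real bound.** We have $w_{\mathbf 1_S}\le w_{\mathbf 1}$. By the spectral theorem, Lemma 2 applies with $\nu=\mathbf 1$ and $\rho=\Lambda_{\mathbb R}$. Thus
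$$w_{\mathbf 1}(\mathcal F)\le CB\Gamma\Lambda_{\mathbb R}^{L-1}\sqrt{n\mathcal E},\tag{6}$$
and (5) gives the second bound.

**Concentration.** For a loss in $[0,1]$, exchanging a labeled node with an unlabeled one changes $\Delta(\mathcal F)$ by at most $1/m+1/(n-m)\le2/m$. The martingale obtained by revealing $i_1,\dots,i_m$ in turn therefore has increments bounded by $2/m$. Azuma's inequality completes the proof. ∎

**Linear networks.** We use the tensor lifting of Martirosyan et al. Without activations, $f_i=\langle\omega,\varphi_i\rangle$ with $\|\omega\|_2\le B$. Here $\varphi_i$ concatenates the $i$-th rows of all matrices $P_{k_{L-1}}(\hat A)\cdots P_{k_0}(\hat A)H^{(0)}$. Hence $w_{\mathbf 1_S}(\mathcal F)\le B(\sum_{i\in S}\|\varphi_i\|_2^2)^{1/2}$. Since $\sum_kP_k(\hat A)^2\preceq\Lambda_{\mathbb R}^2I$, we have $\sum_{i\in V}\|\varphi_i\|_2^2\le\Lambda_{\mathbb R}^{2(L-1)}n\mathcal E$. Now (5) gives the linear bound stated in Section 5.3.

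## D Proof of Theorem 2

In this appendix and the next, $\sigma$ is the ReLU.

### D.1 Radial Signals on Hypercubes

For $d\ge2$, let $G_{M,d}$ consist of $M$ disjoint copies of the $d$-dimensional hypercube. Its nodes are the pairs $(b,\xi)\in\{1,\dots,M\}\times\{\pm1\}^d$, and $\hat A$ is the transition matrix of the simple random walk. Let $X$ be the matrix with unit rows
$$X_{(b,\xi)}=\tfrac1{\sqrt3}\big(1,\ e_b,\ e_b\otimes\xi/\sqrt d\big).$$
Each column of $X$ is an eigenvector of $\hat A$ with eigenvalue $1$ or $1-2/d$.

The *cost* of a representation $h=\sum_tc_t\sigma(Xw_t)$ is $\sum_t|c_t|\|w_t\|_2$. Rescaling each unit so that $|c_t|=\|w_t\|_2$ gives $h=\sigma(XW^{(0)})W^{(1)}$, with both $\|W^{(0)}\|_F^2$ and $\|W^{(1)}\|_F^2$ equal to the cost. The constant signal $\mathbf 1$ has a one-unit representation of cost $\sqrt3$.

**Lemma 3 (Radial Signals).** *Let $N\le d$, and let $\phi:\{0,1,\dots\}\to[-1,1]$ vanish above $N$. For a node $a$, let $\psi_a$ equal $\phi(\operatorname{dist}(a,\cdot))$ on the cube of $a$ and $0$ elsewhere. If the nodes of a set $I$ lie in distinct cubes and $s_a\in[0,1]$, then $\sum_{a\in I}s_a\psi_a$ has a representation with $N+1$ units and cost at most $8(N+1)d\sqrt{|I|}$.*

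*Proof.* For $1\le t\le N+1$, let $c_t=\phi(t-1)-2\phi(t)+\phi(t+1)$, so $|c_t|\le4$. Summation by parts gives $\phi(j)=\sum_{t=1}^{N+1}c_t(t-j)_+$ for all $j\ge0$.

Define $w_t$ as follows. For each $a=(b,\xi^a)\in I$, put the weight $s_a\sqrt3(t-d/2)$ on the coordinate $e_b$ and the weights $s_a\sqrt{3d}\,\xi^a/2$ on the block $e_b\otimes\mathbb R^d$. All other weights are zero.

Because $\operatorname{dist}(a,(b,\xi))=(d-\langle\xi^a,\xi\rangle)/2$, the signal $Xw_t$ equals $s_a(t-\operatorname{dist}(a,\cdot))$ on the cube of $a$. It vanishes on cubes that miss $I$. Hence $\sum_tc_t\sigma(Xw_t)=\sum_as_a\psi_a$. Finally, $|t-d/2|\le d$, so $\|w_t\|_2^2\le|I|(3d^2+3d^2/4)\le4d^2|I|$. ∎

### D.2 The Construction

If $p(1)=0$, the claim is trivial, since $\mathbb E\Delta(\mathcal F)\ge0$. Replacing $p$ by $-p$ if necessary, assume $p(1)>0$. Put $\rho=\|p\|_{\mathbb D}\ge p(1)$. We use the graph $G_{M,d}$ with $M=4m$ and $d=3N^3$.

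**Features.** Let $v(x)=(P_0(x),\dots,P_K(x))$. This vector is never zero, because the basis spans the constants. Let $\theta^{(0)}$ be a unit vector bisecting the smaller angle between the lines through $v(1)$ and $v(1-2/d)$. Then
$$|p_{\theta^{(0)}}(\lambda)|\ge\|v(\lambda)\|_2/\sqrt2\quad\text{for }\lambda\in\{1,\,1-2/d\}.$$
Form $H^{(0)}$ by dividing each column of $X$ by $\sqrt2\,p_{\theta^{(0)}}(\lambda)$, where $\lambda$ is its eigenvalue. Then $p_{\theta^{(0)}}(\hat A)H^{(0)}=X/\sqrt2$ and $\mathcal E\le\|X\|_F^2/n=1$.

**Waves.** Choose complex numbers $z,\zeta$ of modulus one with $|p(z)|=\rho$ and $\zeta p(z)^{L-1}=\rho^{L-1}$. Define $\psi_a$ as in Lemma 3, with $\phi(t)=\operatorname{Re}(\zeta z^t)$ for $t\le N$.

Let $x$ be a node at distance $t$ from $a$, and let $t+k\le N$. From distance $j$, the walk steps toward $a$ with probability $j/d$. A $k$-step walk from $x$ thus moves outward at every step, except with probability at most $\sum_{j<N}j/d\le N^2/(2d)$. Since $|\psi_a|\le1$,
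$$\big|(\hat A^k\psi_a)(x)-\operatorname{Re}(\zeta z^{t+k})\big|\le N^2/d .$$
For $l\le L-1$, the polynomial $p^l$ has degree at most $N$. By Parseval's identity on the unit circle, its monomial coefficients have $\ell_2$ norm at most $\rho^l$, and hence $\ell_1$ norm at most $\sqrt{N+1}\,\rho^l$. Since $N^2\sqrt{N+1}/d\le1/2$, we obtain
$$\big|(p(\hat A)^l\psi_a)(x)-\operatorname{Re}\big(\zeta z^tp(z)^l\big)\big|\le\rho^l/2\qquad\text{whenever }t\le N-Kl.\tag{7}$$

**The network.** Let $I$ be the set of labeled nodes that share their cube with no other labeled node. Put
$$\eta=\min\Big\{\frac16\Big(\frac{p(1)}\rho\Big)^{L-1},\ \frac1{192N^4\sqrt m}\Big\},\qquad h_0=\tfrac14\mathbf 1+\eta\sum_{a\in I}\psi_a .$$
By Lemma 3, $h_0$ has a representation with $N+2$ units and cost at most
$$\sqrt3/4+48N^4\eta\sqrt m\le(\sqrt3+1)/4<1/\sqrt2 .$$
Hence $h_0=H^{(1)}W^{(1)}$ for some $W^{(0)},W^{(1)}$ of Frobenius norm at most one. Use the filter $p$ in every layer $l\ge1$, and the scalar weight $W^{(l)}=1$ for $l\ge2$. The output is $f=h_{L-1}$, where $h_l=\sigma(p(\hat A)h_{l-1})$.

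We claim that for $a\in I$ and $0\le l\le L-1$,
$$h_l=\tfrac14p(1)^l+\eta\,p(\hat A)^l\psi_a\quad\text{at all nodes within distance }N-Kl\text{ of }a.\tag{8}$$
This is true for $l=0$. Suppose it holds for $l-1$. Since $p(\hat A)$ reaches at most $K$ steps, $p(\hat A)h_{l-1}$ equals the right side of (8) on the stated ball. By (7) and the choice of $\eta$, that value is at least $\frac14p(1)^l-\frac32\eta\rho^l\ge0$. The ReLU leaves it unchanged, which proves (8).

**The gap.** Let $f_0=p(1)^{L-1}/4$ and $\gamma=\eta\,(p(\hat A)^{L-1}\psi_a)(a)$. By symmetry, $\gamma$ depends on neither $a$ nor $S$. By (7),
$$\tfrac12\eta\rho^{L-1}\le\gamma\le\tfrac32\eta\rho^{L-1}\le f_0 .$$
Give every node the label $f_0+\gamma\le p(1)^{L-1}/2$. These labels are realized in the class by taking $h_0$ to be a constant of size at most $1/2$. Indeed, the single unit with weight $(1,\mathbf 1_M/M,0)$, or simply the first feature, represents constants, and choosing $\theta^{(0)}$ and the scale as in the next paragraph keeps the norms at most one.

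To make this precise, let $u$ denote the common value of the first column of $H^{(0)}$. Enlarge that column by the factor $\sqrt{3/2}$, and multiply all other columns by $\sqrt3/2$. The three blocks of $X$ have equal energy and $\frac13\cdot\frac32+\frac23\cdot\frac34=1$, so $\mathcal E\le1$ still holds. The filtered first column now equals $1/2$, so every constant in $[0,1/2]$ is represented with unit norms. The signal $h_0$ above now needs squared Frobenius norms at most $\frac12+\sqrt2\cdot\frac2{\sqrt3}\cdot\frac14<1$, so the network $f$ remains in the class. We use these rescaled features in the example.

The network $f$ equals $f_0+\gamma$ on $I$, and it equals $f_0$ on every cube that misses $I$. A given labeled node shares its cube with another with probability at most $(m-1)/M\le1/4$. Hence $\mathbb ER_S(f)\le\gamma/4$. At least three quarters of the cubes contain no labeled node, so $R_U(f)\ge3\gamma/4$. Therefore
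$$\mathbb E\Delta(\mathcal F)\ge\gamma/2\ge\eta\rho^{L-1}/4,$$
which is the stated bound. ∎

## E Proof of Theorem 3

Use the graph $G_{M,d}$, the features $H^{(0)}=X$, and the first filter $T_0=1$.

**A filter whose inverse has small entries.** Let $\tau=\pi d/4$ and
$$\chi(x)=\operatorname{Re}\big[(1-\mathrm i)e^{\mathrm i\tau(1-x)}\big].$$
The eigenvalues of $\hat A$ are $1-2j/d$ for $j=0,\dots,d$. At these points, $\chi$ equals $\operatorname{Re}[(1-\mathrm i)\mathrm i^j]=\pm1$. Thus $\chi(\hat A)$ is its own inverse.

On a single cube, $\hat A=d^{-1}\sum_j\Sigma_j$, where $\Sigma_j$ flips coordinate $j$. So $e^{-\mathrm i\tau\hat A}=\prod_j\big((I-\mathrm i\Sigma_j)/\sqrt2\big)$, and all its entries have modulus $2^{-d/2}$. The entries of $\chi(\hat A)$ therefore have modulus at most $\sqrt2\cdot2^{-d/2}$.

Let $q$ be the Taylor polynomial of $\chi$ at $0$ of degree $K=4d$. On $[-1,1]$,
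$$|q-\chi|\le\frac{\sqrt2\,\tau^{K+1}}{(K+1)!}\le\sqrt2\Big(\frac{e\pi}{16}\Big)^{4d+1}\le12^{-d}.$$
It follows that $\|q(\hat A)^{-1}-\chi(\hat A)\|_2\le2\cdot12^{-d}$. The entries of $q(\hat A)^{-1}$ thus have modulus at most $2\cdot2^{-d/2}$.

Take the second filter to be $p=q/3$. Then $|p|\le1/2$ on $[-1,1]$. By Parseval's identity, its Chebyshev coefficients satisfy $\theta_0^2+\frac12\sum_{k\ge1}\theta_k^2\le1/4$, so $\|\theta\|_2\le1$. The matrix $p(\hat A)^{-1}$ is block diagonal and commutes with the automorphisms of the graph. Its column at a node $a$ is therefore $6\cdot2^{-d/2}\psi_a$, where $\psi_a$ is as in Lemma 3 with $N=d$ and a profile $\phi$ that does not depend on $a$.

**Part 1.** Order the labeled nodes within each cube. Let $I_j$ contain the $j$-th labeled node of every cube that has one. Apply Lemma 3 to each nonempty $I_j$ with $s_a=y_a$. The signal $h=p(\hat A)^{-1}\sum_{a\in S}y_ae_a$ then has a representation with at most $m(d+1)$ units and cost at most
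$$\kappa(S)=48\,d(d+1)\,2^{-d/2}\sum_{j\ge1}\sqrt{|I_j|}.$$
The network outputs $\sigma(p(\hat A)h)=\sum_{a\in S}y_ae_a$, as required.

A union bound gives $\mathbb E|I_j|\le M\binom mjM^{-j}\le m/j!$. Since $\sum_{j\ge1}(j!)^{-1/2}\le3$ and $d+1\le3d/2$, Jensen's inequality yields $\mathbb E\kappa(S)\le216\,d^2\sqrt{m2^{-d}}$.

**Part 2.** The network of part 1 has objective value at most $2\mu\kappa(S)$. Every minimizer thus satisfies $\|W^{(0)}\|_F\|W^{(1)}\|_F\le\kappa(S)$. Each admissible filter has operator norm at most $\sqrt{K+1}$, and $\|X\|_F=\sqrt n$. Hence $\|\hat f\|_2\le(4d+1)\kappa(S)\sqrt n$. Take expectations and use $216(4d+1)\le1000d$. ∎

## F Proof of Theorem 4

The set $\mathcal F\subset\mathbb R^n$ is bounded and does not depend on the labels. Replacing it by a sufficiently fine finite net, we may assume that it is finite. Take the maps $\pi_s$ from the majorizing measures theorem, and let $f^\circ$ be the value of $\pi_0$.

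For $s\ge1$ and each pair $(\pi_sf,\pi_{s-1}f)$, define
$$\delta=\frac{\|\pi_sf-\pi_{s-1}f\|_2}{\sqrt n},\qquad \tau=\delta\sqrt{m/2^s},\qquad \xi_i=\ell((\pi_sf)_i,y_i)-\ell((\pi_{s-1}f)_i,y_i).$$
Let $\hat r_s(f)$ be the average over $S$ of the values $\xi_i$ clipped to $[-\tau,\tau]$. It uses only the observed labels. The rule returns a minimizer $\hat f$ of $\hat R(f)=\sum_{s\ge1}\hat r_s(f)$.

Pairs with $\delta=0$ contribute nothing. For the others, the Lipschitz property gives $n^{-1}\sum_i\xi_i^2\le\delta^2$. Clipping therefore changes the average over $V$ by at most $\delta^2/\tau=\delta\sqrt{2^s/m}$. For $t\ge3$, Bernstein's inequality with $x=t2^s$ shows that, with probability at least $1-2e^{-t2^s}$,
$$\big|\hat r_s(f)-\big(R_V(\pi_sf)-R_V(\pi_{s-1}f)\big)\big|\le4t\,\delta\sqrt{2^s/m}.$$
There are at most $4^{2^s}$ pairs at level $s$, and $\sum_{s\ge1}2\cdot4^{2^s}e^{-t2^s}\le4e^{-t}$. Summing over $s$, we find that with probability at least $1-4e^{-t}$,
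$$\sup_f\big|\hat R(f)-R_V(f)+R_V(f^\circ)\big|\le\frac{Ct\,w_{\mathbf 1}(\mathcal F)}{\sqrt{nm}} .$$
The excess risk of $\hat f$ is at most twice the left side. Integrating over $t$ and inserting (6) proves the theorem. ∎

## G Proof of Proposition 1 (Standard Bases)

For the monomial, Chebyshev and Legendre bases, $|P_k|\le1$ on $[-1,1]$ and $P_k(1)=1$. The Bernstein polynomials are nonnegative there, sum to one, and satisfy $P_K(1)=1$. This gives the values of $\Lambda_{\mathbb R}$, which are also recorded by Martirosyan et al.

Let $\Omega=\max_{|z|=1}\sum_k|P_k(z)|^2$. Cauchy–Schwarz gives $\Lambda_{\mathbb D}^2\le\Omega$. Choosing $\theta$ along the larger of the real and imaginary parts of $(P_k(z))_k$ gives $\Lambda_{\mathbb D}^2\ge\Omega/2$. It remains to estimate $\Omega$. Put $\beta=1+\sqrt2$.

**Monomial Basis.** Here $\Omega=K+1$.

**Chebyshev and Legendre Bases.** In both, $P_k$ contains only powers with the parity of $k$, and their coefficients alternate in sign. So every $|P_k|$ is maximal on the unit circle at $z=\mathrm i$. For Chebyshev,
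$$|T_k(\mathrm i)|=\tfrac12\big(\beta^k+(-\beta)^{-k}\big),$$
which gives $\Omega\asymp\beta^{2K}$. For Legendre, Laplace's integral formula gives
$$|P_k(\mathrm i)|=\frac1\pi\int_0^\pi(1+\sqrt2\cos\varphi)^k\,d\varphi\asymp\frac{\beta^k}{\sqrt{k+1}},$$
so $\Omega\asymp\beta^{2K}/K$.

**Bernstein Basis.** Here $P_k(z)=\binom Kk\big(\frac{1+z}2\big)^k\big(\frac{1-z}2\big)^{K-k}$. For $|z|=1$ and $t=|1+z|^2/4$,
$$\sum_k|P_k(z)|^2=\sum_k\binom Kk^2t^k(1-t)^{K-k}\le\binom K{\lfloor K/2\rfloor}.$$
At $z=\mathrm i$, the sum equals $2^{-K}\binom{2K}K$. Both quantities are of order $2^K/\sqrt K$, so $\Omega\asymp2^K/\sqrt K$. ∎
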